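# Scalar Quantization with Random Offsets and Arbitrary Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal showed that many uniform quantizers with independent random offsets, used in parallel, incur a high-rate distortion penalty of $6e^{-2(1-\gamma)}\approx2.58$ under joint entropy coding, and of 6 for a given codebook size. We prove that both constants are optimal among scalar quantizers drawn independently from a common distribution without knowledge of their offsets, even when the cells are arbitrary measurable sets. For a source with a continuous density on $[0,1]$ and any fixed offset density, the least high-rate entropy-constrained penalty of $K$ such quantizers is $6e^{-2(1-\gamma)}(1-2/K+o(1/K))$. Uniform quantizers are therefore optimal through the $1/K$ term. For a uniform source and a given expected codebook size, disconnected cells strictly improve on uniform quantizers for every $K\ge2$, yet the least penalty still tends to 6.

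## I. Introduction

How much of the loss from running $K$ quantizers in parallel with uncontrolled offsets can be designed away? Goyal [1] computed this loss for uniform quantizers. At high rate, with joint entropy coding, the mean-squared error (MSE) exceeds that of one optimal quantizer by the factor
$$q_K^{\rm ent}=\frac{6\exp\big(2\sum_{k=2}^K 1/k\big)}{(K+1)(K+2)}=6e^{-2(1-\gamma)}\Big(1-\frac2K+O(K^{-2})\Big),\tag{1}$$
where $\gamma$ is Euler's constant. For a uniform source and a given number of joint cells, the factor is
$$q_K^{\rm cb}=\frac{6K^2}{(K+1)(K+2)}.\tag{2}$$

These formulas describe one design. A designer could also use cells that are not intervals. Such cells can be necessary for optimality in network quantization [2], and they can make the error decay exponentially in the number of dithered one-bit measurements [3]. With such cells, the joint cell is no longer determined by the two nearest thresholds, so order statistics do not apply. This note proves a converse that covers arbitrary cells.

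The source $X$ has a density that is continuous on $[0,1]$ and zero elsewhere. Channel $k$ outputs
$$i_k=\alpha_k(X+a_k),\qquad k=1,\dots,K.$$
The offsets $a_k$ are i.i.d. with a fixed density, however narrow. The encoders $\alpha_k:\mathbb R\to\mathbb Z$ are i.i.d., jointly measurable random functions. Their common law is the *design*; a single deterministic encoder is a special case. The source, offsets and encoders are independent.

The entropy coder and decoder know $\mathcal S=(\alpha_k,a_k)_{k=1}^K$. With $i=(i_1,\dots,i_K)$, put
$$\hat X=\mathbf E[X\mid i,\mathcal S],\qquad D=\mathbf E(X-\hat X)^2,\qquad R=H(i\mid\mathcal S).$$
Rates are in nats, and $R$ is also the Slepian–Wolf sum rate [4]. Let $N$ be the expected number of joint cells of positive probability.

An optimal single quantizer has $D\sim e^{2(h(X)-R)}/12$, where $h(X)$ is the differential entropy [5]. For a uniform source and $N$ cells, it has $D=1/(12N^2)$. The least high-rate penalties are thus
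$$P_K^{\rm ent}=\lim_{d\downarrow0}\ \inf_{D\le d}12De^{2(R-h(X))},\qquad P_K^{\rm cb}=\lim_{d\downarrow0}\ \inf_{D\le d}12DN^2,\tag{3}$$
where the infima are over designs and $P_K^{\rm cb}$ refers to a uniform source.

We show that $P_K^{\rm ent}=q_K^{\rm ent}-O(K^{-4/3}\ln^3K)$, and that $P_K^{\rm cb}\to6$ although $P_K^{\rm cb}<q_K^{\rm cb}$ for all $K\ge2$. The main inequality is proved for a uniform source in Section II and applied to (3) in Section III. Section IV treats unequal dithered channels that are switched on at random, and Section V discusses related work. Constants in $O(\cdot)$ are absolute.

## II. Random Quantizers for a Uniform Source

In this section $X$ is uniform on $[0,M)$ and the channels are independent and *dithered*: each random encoder $\alpha_k$ has a fixed period, and $a_k$ is uniform over one period and independent of $\alpha_k$. The cell of channel $k$, as seen from $X$, is
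$$C_k=\{t:\alpha_k(X+a_k+t)=\alpha_k(X+a_k)\}.$$
Because the phases are uniform, $X,C_1,\dots,C_K$ are independent. The function $u_k(t)=\mathbf P(t\notin C_k)$ is even, and it is subadditive by the union bound.

The joint cell is $Z=[-X,M-X)\cap\bigcap_kC_k$. Writing $|\cdot|$ for Lebesgue measure, define
$$L=|Z|,\quad T=|Z\cap(0,\infty)|,\quad A=\{s>0:-s\in Z\},\quad r(s)=|A\cap[0,s]|.$$
Thus $T$ and $|A|$ measure the parts of the cell to the right and left of $X$. For $t>0$, let
$$w(t)=\mathbf P(t\in Z)=\mathbf P(t\in A)=(1-t/M)_+\prod_k(1-u_k(t)).\tag{4}$$
Finally, put
$$\mu=\mathbf ET=\int_0^\infty w,\qquad m=\int_0^\infty t\,w(t)\,dt,\qquad V=\mathbf E\int_A(s-r(s))\,ds.$$
The quantity $V\ge0$ measures the gaps in the cell and vanishes for intervals. We repeatedly use the change of variables
$$\int_A\varphi(r(s))\,ds=\int_0^{|A|}\varphi(x)\,dx,\tag{5}$$
which holds for any bounded measurable $A\subset(0,\infty)$.

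**Lemma 1.** *We have $(|A|,T)=(UL,(1-U)L)$, with $U$ uniform on $[0,1]$ and independent of $L$. For measurable $G\ge0$,*
$$R=\ln M-1-\mathbf E\ln T,\qquad \mathbf E[T\,G(|A|)]=\mathbf E\int_0^TG(x)\,dx.\tag{6}$$
*These facts do not need dithering. Moreover,*
$$2D\ge m+V,\qquad D\ge\mu^2/4.\tag{7}$$

*Proof.* Given $(i,\mathcal S)$, the source is uniform on its cell. Let $U$ be its quantile there. This gives the first claim, and (6) follows from $R=\mathbf E\ln(M/L)$ and integration over $U$.

By (5), $V=m-\frac12\mathbf ET^2$. Let $X'$ be a conditionally independent point of the same cell. Then
$$m=\mathbf E[L(X'-X)_+]=2\,\mathbf E\big[(X-\hat X)\,L(U-\tfrac12)\big]\le D+\tfrac1{12}\mathbf EL^2.$$
Since $\frac1{12}\mathbf EL^2=\frac14\mathbf ET^2=\frac12(m-V)$, we get $2D\ge m+V$. Also $m\ge\frac12\mathbf ET^2\ge\frac12\mu^2$. ∎

If $L$ were constant, the two sides of the cell would be perfectly negatively correlated. The next lemma shows that independent channels can produce very little negative correlation, and this will force $L$ to fluctuate. In words, conditioning on a point to the right being in the cell costs the left side at most one extra random threshold $\xi$.

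Let $\Gamma\subset(0,\infty)$ be a bounded measurable set on which every $u_k<1$. Put
$$o_k=\frac{u_k}{1-u_k},\qquad \tilde A=\Big\{s\in\Gamma:-s\in\bigcap_kC_k\Big\}.$$
For $t\in\Gamma$, let $\mathbf P_t$ and $\mathbf E_t$ denote conditioning on $t\in\bigcap_kC_k$.

**Lemma 2.** *Fix $t\in\Gamma$. Let $\xi\in[0,\infty]$ be independent of the source and channels, with*
$$\mathbf P(\xi>s)\le1-\sum_ko_k(s)o_k(t)\qquad\text{for all }s\in\Gamma.$$
*If $G$ is increasing, concave and continuously differentiable with $G(0)=0$, then*
$$\mathbf E_t\,G(|\tilde A|)\ge\mathbf E\,G(|\tilde A\cap[0,\xi]|).$$

*Proof.* Call channel $k$ *bad* if $t\notin C_k$. Define $A^\circ\supset\tilde A$ in the same way as $\tilde A$, but omitting the bad channels. By (5), the right side of the claim is at most
$$\int_\Gamma\mathbf P(\xi>s)\,\mathbf P(s\in A^\circ)\,\mathbf E\big[G'(|A^\circ\cap[0,s]|)\,\big|\,s\in A^\circ\big]\,ds,$$
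while the left side equals
$$\int_\Gamma\mathbf P_t(s\in\tilde A)\,\mathbf E_t\big[G'(|\tilde A\cap[0,s]|)\,\big|\,s\in\tilde A\big]\,ds.$$
We compare the integrands at a point $s$ with $\mathbf P(\xi>s)>0$. There, each $o_k(s)o_k(t)<1$, so
$$\pi_k:=\mathbf P(-s\in C_k,\ t\in C_k)\ge1-u_k(s)-u_k(t)>0.$$
It follows that
$$\frac{\mathbf P_t(s\in\tilde A)}{\mathbf P(s\in A^\circ)}=\prod_k\frac{\pi_k}{(1-u_k(t))(\pi_k+u_k(t))}\ge\prod_k\big(1-o_k(s)o_k(t)\big)\ge\mathbf P(\xi>s).$$

Given $s\in A^\circ$, the sets $C_k$ remain independent, and each is either bad or contains both $-s$ and $t$. Replace every bad one by a fresh copy conditioned to contain both points. The new family has law $\mathbf P_t(\,\cdot\mid s\in\tilde A)$, and its set $\tilde A$ lies inside the original $A^\circ$. Since $G'$ is nonincreasing, the second conditional expectation is at least the first. ∎

We now bound two Lagrangian costs. They are truncated so as to be bounded, which will let us dispense with exact dithering in Section III.

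**Theorem 1.** *Let $K$ be sufficiently large, let $M=K^8$, and let the $K$ channels be i.i.d. and dithered. Then*
$$D-\mathbf E\ln(T+K^{-4})\ge\tfrac12+\gamma-\tfrac1K-O(K^{-4/3}\ln^3K),\tag{8}$$
$$D+\mathbf E\min\{1/L,K\}\ge\tfrac32-O(K^{-1/2}\ln K).\tag{9}$$

*Proof.* **Step 1: normalization.** In proving either bound, we may assume that its left side is at most 2. By Jensen's inequality, the two left sides are at least $D-\ln(\mu+K^{-4})$ and $D+1/(2\mu+1/K)$, respectively. With $D\ge\mu^2/4$, either assumption makes $D$, $\mu$ and $1/\mu$ all $O(1)$.

Let $\mu_0$ be the original value of $\mu$, and change the unit of length so that $\mu=1$. In the new unit, $m\le2D=O(1)$ and $M$ is of order $K^8$. Dropping channel indices, put
$$\psi=Ku,\quad\Lambda=8\ln K,\quad\epsilon=\Lambda^2/K,\quad\Gamma=\{0<t\le K^4:\psi(t)\le\Lambda\}.$$
Since $w\le e^{-\psi}$,
$$\int_{(0,\infty)\setminus\Gamma}w\le K^4e^{-\Lambda}+m/K^4=O(K^{-4}).\tag{10}$$

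**Step 2: two inequalities.** Call a continuous nondecreasing function $\bar\psi:[0,\infty)\to[0,2\Lambda]$ a *majorant* if $Ku/(1-u)\le\bar\psi$ on $\Gamma$. The constant $2\Lambda$ is one. Fix a majorant and let $\beta=\int w\bar\psi$.

For $s,t\in\Gamma$, subadditivity and (4) give
$$w(s+t)\ge\big(1-\bar\psi(s)\bar\psi(t)/K-O(K^{-4})\big)\,w(s)w(t).\tag{11}$$
Because $m=\iint w(s+t)\,ds\,dt$, it follows that
$$2D\ge m\ge1-\beta^2/K-O(K^{-4}).\tag{12}$$

For $\sigma>0$, let $G(x)=(1-e^{-\sigma x})/\sigma$, and define
$$g(\sigma)=\mathbf E\,G(T)=\mathbf E\,G(|A|)\le1,\qquad B(\sigma)=\mathbf E\int_A\bar\psi(s)e^{-\sigma r(s)}\,ds.$$
Apply Lemma 2 with $\mathbf P(\xi\le s)=\bar\psi(s)\bar\psi(t)/K$ for finite $s\ge0$, and the remaining mass at infinity. The function $G$ is 1-Lipschitz and $\tilde A\supset A\cap\Gamma$. Hence (10) and (5) give
$$\mathbf E_t\,G(|\tilde A|)\ge\mathbf E\,G(|A\cap[0,\xi]|)-O(K^{-4})=g-\bar\psi(t)B/K-O(K^{-4}).$$

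The event $K^4<X<M-K^4$ has probability $1-O(K^{-4})$ and is independent of the $C_k$. On this event, $T\ge|\Gamma\cap\bigcap_kC_k|$ and $A\supset\tilde A$. Since $\mathbf P(t\in\bigcap_kC_k)\ge w(t)$,
$$\mathbf E[T\,G(|A|)]\ge(1-O(K^{-4}))\int_\Gamma w(t)\,\mathbf E_t\,G(|\tilde A|)\,dt\ge g-\beta B/K-O(K^{-4}).$$
By (6), the left side equals $(1-g)/\sigma$. Therefore
$$g(\sigma)\le\frac1{1+\sigma}+\frac\beta K\,\frac{\sigma}{1+\sigma}\,B(\sigma)+O(K^{-4}).\tag{13}$$

**Step 3: the constant majorant.** For $\bar\psi=2\Lambda$, we have $\beta^2/K=4\epsilon$ and $\beta B/K=4\epsilon g$. Thus (12) and (13) yield
$$2D\ge m\ge1-O(\epsilon),\qquad g(\sigma)\le\frac{1+O(\epsilon)}{1+\sigma}\quad(0<\sigma\le K^2).\tag{14}$$
Taking $\sigma=\epsilon^{-1/2}$ and using Lemma 1,
$$\mathbf E\min\{1/L,\sigma\}\ge\mathbf E\,\frac{1-e^{-\sigma L}}L=\sigma\,\mathbf Ee^{-\sigma T}=\sigma(1-\sigma g(\sigma))\ge1-O(\sqrt\epsilon).$$
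Since $\sigma/\mu_0\le K$, the left side of (9), in the original unit, is at least $(1-O(\sqrt\epsilon))(\frac12\mu_0^2+1/\mu_0)$. The last factor is at least $3/2$, which proves (9).

**Step 4: the logarithm.** Let $F$ be the left side of (8), and let $\eta=K^{-4}/\mu_0$. Apply $D\ge\frac12+\frac12\ln2D$ in the original unit and then change units. The scale factor cancels, leaving
$$F\ge\tfrac12+\tfrac12\ln2D-\mathbf E\ln(T+\eta).\tag{15}$$
Now use the identity
$$\ln x+\gamma=\int_0^\infty\Big(\frac1{1+\sigma}-e^{-\sigma x}\Big)\frac{d\sigma}\sigma$$
with $x=T+\eta$. The range $\sigma>K^2$ contributes at most $K^{-2}$. Also $\mathbf Ee^{-\sigma(T+\eta)}\ge1-\sigma g(\sigma)-\sigma\eta$. Hence
$$\mathbf E\ln(T+\eta)+\gamma\le\int_0^{K^2}\Big(g(\sigma)-\frac1{1+\sigma}\Big)d\sigma+O(K^{-2}).\tag{16}$$
Combining (14)–(16),
$$F\ge\tfrac12+\gamma+\tfrac12\ln2D-O(K^{-1}\ln^3K)\ge\tfrac12+\gamma-O(K^{-1}\ln^3K).\tag{17}$$

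If $F\ge\frac12+\gamma$, there is nothing more to prove. Otherwise (17) forces $2D\le1+O(K^{-1}\ln^3K)$. In that case, Lemma 3 in the Appendix supplies a majorant for which
$$\beta\le1+O(K^{-1/3}\ln K),\qquad\int_0^{K^2}\frac{\sigma B(\sigma)}{1+\sigma}\,d\sigma\le\frac12+O(K^{-1/3}\ln^3K).\tag{18}$$
Up to errors $O(K^{-4/3}\ln^3K)$, inequality (12) now gives $\frac12\ln2D\ge-\frac1{2K}$, and (13) and (16) give $\mathbf E\ln(T+\eta)\le-\gamma+\frac1{2K}$. Substitution in (15) proves (8). ∎

## III. Parallel Quantizers with Random Offsets

We return to the model of Section I, in which the encoders need not be periodic and the offset density is arbitrary but fixed.

**Theorem 2.** *For every source density continuous on $[0,1]$ and zero elsewhere, every offset density, and every $K\ge2$,*
$$q_K^{\rm ent}-O(K^{-4/3}\ln^3K)\le P_K^{\rm ent}\le q_K^{\rm ent}.$$

*Proof.* **Upper bound.** For uniform quantizers of step $\Delta\to0$ with independent uniform relative phases, [1, Sect. III] gives
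$$D\sim\frac{\Delta^2}{2(K+1)(K+2)},\qquad R=h(X)-\ln\Delta+\sum_{k=2}^K\frac1k+o(1).$$
In our model, the phases $a_k/\Delta\bmod1$ converge to uniform in total variation. For every realization of the offsets, the MSE is at most $\Delta^2$, the entropy of $i_1$ is $h(X)-\ln\Delta+o(1)$ uniformly, and the other indices add at most $\ln K$. The same formulas therefore hold, and they give (1).

**Lower bound.** We may assume that $K$ is large. Fix $K$, let $M=K^8$, and write $c_K$ for the right side of (8). For a design with distortion $D$, put $\delta=\sqrt{2D}$. Below, $o(1)$ refers to $\delta\to0$ and is uniform over designs.

Divide the line into blocks of length $M\delta$, and let $J$ and $\hat J$ be the indices of the blocks containing $X$ and $\hat X$. Averaged over shifts of the grid, $\mathbf E|J-\hat J|=\mathbf E|X-\hat X|/(M\delta)$. We can thus fix a shift with
$$\mathbf E|J-\hat J|\le1/M.\tag{19}$$
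Comparing the law of $J-\hat J$ with the law proportional to $M^{-|j|}$ gives
$$H(J\mid i,\mathcal S)\le H(J-\hat J)=O(M^{-1}\ln M).$$
Also $H(J)\ge h(X)-\ln(M\delta)$. By the chain rule,
$$R\ge h(X)-\ln(M\delta)+H(i\mid J,\mathcal S)-O(M^{-1}\ln M).\tag{20}$$

Let $p_j$ be $M\delta$ times the infimum of the source density on block $j$, so that $\sum_jp_j=1-o(1)$. The source is a mixture of the uniform laws on the blocks, with weights $p_j$, and a remainder. Let $D_j$ and $R_j$ be the distortion and rate for the uniform law on block $j$. Revealing the mixture component cannot increase the MSE or the conditional entropy, so
$$D\ge\sum_jp_jD_j,\qquad H(i\mid J,\mathcal S)\ge\sum_jp_jR_j.\tag{21}$$

We claim that, with lengths measured in units of $\delta$, both (8) and (9) hold on each block up to an error $o(1)$ that is uniform in $j$. Fix $b>M$ and write $a_k/\delta=bn_k+v_k$, with $n_k\in\mathbb Z$ and $v_k\in[0,b)$. The averages of the offset density over intervals of length $b\delta$ converge to it in $L^1$. At a cost $o(1)$ in total variation, we may therefore take $v_k$ uniform and independent of $n_k$.

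If $x_j$ is the left end of block $j$, the periodic encoders
$$\tilde\alpha_k(y)=\alpha_k\big(x_j+\delta\,(bn_k+(y\bmod b))\big),$$
with offsets $v_k$, then form i.i.d. dithered channels. They partition the block exactly as the true channels do unless some $v_k>b-M$, which has probability at most $KM/b$. The left sides of (8) and (9) are expectations of functions of this partition that are bounded in terms of $K$ alone. Letting $\delta\to0$ and then $b\to\infty$ proves the claim.

By the claim and (6),
$$D_j/\delta^2+R_j\ge\ln M-1+c_K-o(1).$$
Since $D/\delta^2=\frac12$, inequalities (20) and (21) give
$$R-h(X)+\ln\delta\ge\gamma-1-\tfrac1K-O(K^{-4/3}\ln^3K)-o(1).$$
The penalty equals $6\exp\{2(R-h(X)+\ln\delta)\}$, and comparison with (1) completes the proof. ∎

In the codebook-constrained case, disconnected cells do help. They can merge two slivers into one joint cell, saving a whole codeword at almost no cost in distortion. The gain disappears as $K$ grows.

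**Theorem 3.** *For the uniform source on $[0,1]$, every offset density, and every $K\ge2$,*
$$6-O(K^{-1/2}\ln K)\le P_K^{\rm cb}<q_K^{\rm cb}.$$

*Proof.* **Lower bound.** Use the blocks of the preceding proof. Let $\delta L$ be the measure of the part of the joint cell of $X$ that lies in block $J$. Each joint cell has at most one such part on which $J=\hat J$, and that part contributes $\delta$ to the expectation of $1/L$. By (19),
$$\mathbf E\min\{1/L,K\}\le\delta N+K/M.$$
Averaging (9) over the blocks inside $[0,1]$ gives
$$\tfrac12+\delta N+K/M\ge\tfrac32-O(K^{-1/2}\ln K)-o(1).$$
Since $12DN^2=6(\delta N)^2$, the lower bound follows.

**Upper bound.** We describe a design at unit scale, to be shrunk by a factor $\Delta\to0$. Its cells have bounded diameter and repeat periodically, with finitely many per period. As in Theorem 2, we may compute with uniform phases. The limiting penalty is $12Dn^2$, where $n$ is the expected number of joint cells per unit length.

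Let $d_K=1/(2(K+1)(K+2))$, which is the MSE of $K$ uniform quantizers of step 1 [1, Theorem 1]. Put $\zeta=4d_K/K$. The *notched* quantizer divides each period of length $3-\zeta$ into intervals of lengths $1$, $1-\zeta$ and $1$. The middle interval, the notch, is one cell, and the two outer intervals together form another. Different periods use different indices. The threshold density is $\lambda=3/(3-\zeta)$.

First suppose that one channel is notched and the other $K-1$ are uniform with step 1. Call the joint cells of the uniform channels *base cells*. A base cell has length at most 1, so it contains at most two thresholds of the notched quantizer, and two only if it contains a whole notch. Let $\rho>0$ be the expected number of base cells per unit length that contain a notch. Each of these splits into two joint cells instead of three, so
$$n=K-1+\lambda-\rho.$$

Credit each threshold with the reduction in integrated squared error that it would produce alone. The mean credit is $d_{K-1}-d_K=2d_K/K$, as one sees by adding a $K$th uniform quantizer instead. At distance $x$ from an end of a base cell of length $\ell$, the credit is $\ell x(\ell-x)/4\le x/4$.

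The credits are exact except in base cells containing a notch. There they total at most $\zeta/4$, while the true reduction is nonnegative. Hence
$$D\le d_{K-1}-2\lambda d_K/K+\rho\zeta/4,$$
and therefore
$$\frac D{d_K}+\frac{2n}K\le3-\frac\rho K.\tag{22}$$

Now let each channel independently be notched with probability $\nu$ and uniform otherwise. Then $D$ and $n$ are polynomials in $\nu$, equal to $d_K$ and $K$ at $\nu=0$. By (22), the derivative of $\ln(Dn^2)$ at $\nu=0$ is at most $-\rho$. For small $\nu>0$, the penalty is thus below $12d_KK^2=q_K^{\rm cb}$. ∎

## IV. Quantizers with Unequal Designs

If the channels may be designed differently, one of them can do all the work, and there is no penalty. This is no longer possible when no single channel can be relied upon. The next result concerns channels that are switched on and off, an application suggested in [1].

**Theorem 4.** *Let the source be as in Theorem 2 and let $0<\theta\le1/2$. Consider systems with any finite number of independent dithered channels, whose periods and encoder laws may all differ. Suppose that each encoder is constant (off) with probability at least $1-\theta$. Along any sequence of such systems with $D\to0$,*
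$$\liminf 12De^{2(R-h(X))}\ge6e^{-2(1-\gamma)}-O\big(\theta\ln^3(1/\theta)\big).$$
*If the source is uniform, then also*
$$\liminf12DN^2\ge6-O\big(\sqrt\theta\,\ln(1/\theta)\big).$$

*Proof.* We may assume that $\theta$ is small. Lemmas 1 and 2 do not require identically distributed channels. In the proof of Theorem 1, let $K$ stand for $1/\theta$ instead of the number of channels, and put $\psi=\sum_ku_k$.

With the constant majorant, identical distribution was used only to obtain
$$w\le e^{-\psi},\qquad\sum_ko_k(s)o_k(t)\le(2\Lambda)^2/K\quad(s,t\in\Gamma).$$
The first inequality still follows from (4). The second holds because $u_k\le\theta$ makes the sum at most $4\theta\Lambda$. Thus (9) and (17) remain valid.

The block arguments of Section III now give both conclusions, with (17) in place of (8). The total variation step is unnecessary, since the channels are already dithered. ∎

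Neither leading constant can be raised. For a uniform source, let each channel supply one uniformly placed threshold with probability $\theta$. The number of thresholds is binomial, and as the number of channels grows, the penalties approach the limits of (1) and (2).

## V. Discussion

The closest earlier work is [1], which supplies (1), (2) and the upper bound in Theorem 2. The present results show that its limiting rate loss of about 0.683 bits cannot be reduced by any i.i.d. scalar design when the offsets have a fixed density. Without offsets, identical uniform quantizers have no loss at all. High-rate converses for a single quantizer [5], [6] apply to the joint quantizer here, but they give only a penalty of at least 1.

Several ideas in the proofs are borrowed. Lemma 2 is motivated by Harris's inequality [7], whose Poisson version would make the two sides of $\bigcap_kC_k$ positively correlated if the number of channels were Poisson. For fixed $K$ the correlation can be negative, and the threshold $\xi$ accounts for this accurately enough to give the $1/K$ term.

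Deducing a comparison with the exponential law from such a correlation is familiar from the "new worse than used" classes of reliability theory [8]. The second identity in (6) is the equilibrium-distribution identity used in Stein's method [9]. The proof of (7) follows the classical comparison of mean difference with standard deviation [10]. The use of an auxiliary grid in (19)–(20) resembles Ziv's argument [11].

The lower bounds are informative only for large $K$ or small $\theta$, and their constants have not been optimized. We have not determined whether $P_K^{\rm ent}=q_K^{\rm ent}$ exactly for each $K$; Theorem 3 shows that the corresponding codebook-constrained statement is false. The order of $6-P_K^{\rm cb}$ also remains undetermined, between $1/K$ and $K^{-1/2}\ln K$.

## Appendix

We use the notation and the normalization $\mu=1$ from the proof of Theorem 1, together with (10), (11) and (14). Put $\tau=K^{-1/3}\ln K$, so that $\epsilon=O(\tau^3)$.

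**Lemma 3.** *If $2D\le1+O(\tau^3)$, then some majorant satisfies (18).*

*Proof.* By (7) and (14), $m=1+O(\tau^3)$ and $V=O(\tau^3)$.

**The function $w$ is nearly exponential.** Let $W(t)=\int_t^\infty w$. Integrating (11) over $s\in\Gamma$ with the constant majorant gives $W\ge(1-O(\epsilon))w$ on $\Gamma$. By (10), $\int(w-W)_+=O(\epsilon)$. Since $\int(W-w)=m-1$, we obtain $\|W-w\|_1=O(\tau^3)$.

Now $W'+W=W-w$ almost everywhere and $W(0)=1$, so
$$W(t)=e^{-t}+\int_0^te^{-(t-s)}(W-w)(s)\,ds.$$
Consequently,
$$\int_0^\infty|w(t)-e^{-t}|\,dt\le2\|W-w\|_1=O(\tau^3).\tag{23}$$

**Construction of the majorant.** By (23) and Markov's inequality, all $t\in(0,1]$ outside a set of measure at most $\tau/3$ satisfy $w(t)\ge e^{-t}-O(\tau^2)$. Call these points typical. At a typical point,
$$\psi(t)\le-\ln w(t)\le t+O(\tau^2).$$

For each $s\in[0,2\tau]$, there is a $y\in(0,\tau)$ such that $y$ and $y+s$ are both typical. As $\psi$ is even and subadditive, $\psi(s)\le\psi(y)+\psi(y+s)=O(\tau)$. Next choose a typical $y_0\in[\tau,2\tau]$. Writing any $s\ge0$ as an integer multiple of $y_0$ plus a remainder in $[0,2\tau]$ gives
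$$\psi(s)\le s+O(\tau)(1+s).$$
On $\Gamma$ we have $Ku/(1-u)\le(1+2\Lambda/K)\psi$. Hence, for a suitable absolute constant $c$,
$$\bar\psi(s)=\min\{s+c\tau(1+s),\,2\Lambda\}$$
is a majorant. It satisfies $\beta\le m+c\tau(1+m)=1+O(\tau)$.

**The integral of $B$.** Define
$$\kappa(x)=\int_0^{K^2}\frac\sigma{1+\sigma}e^{-\sigma x}\,d\sigma,$$
so that $\kappa(x)\le1/x$ and $\int_0^\infty\kappa=\ln(1+K^2)$. The integral in (18) equals $\mathbf E\int_A\bar\psi(s)\kappa(r(s))\,ds$. For large $K$,
$$\bar\psi(s)\le(1+c\tau)\,r(s)+c\tau+2\min\{s-r(s),\Lambda\}.\tag{24}$$

For the first term, (5), integration by parts and (14) give
$$\mathbf E\int_0^{|A|}x\kappa(x)\,dx=\int_0^{K^2}\frac{-\sigma g'(\sigma)}{1+\sigma}\,d\sigma\le\int_0^{K^2}\frac{g(\sigma)}{(1+\sigma)^2}\,d\sigma\le\frac12+O(\epsilon).$$
By (5), the second term contributes $O(\tau\ln K)$.

For the third term, let $Y=\int_A(s-r(s))\,ds$, so that $\mathbf EY=V$. Points with $r(s)\ge\tau$ contribute at most $2V/\tau=O(\tau^2)$.

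If $r(s)<\tau$ and $|A|\ge2\tau$, then the part of $A$ beyond $s$ has measure at least $\tau$. Since $s-r(s)$ is nondecreasing, this implies $s-r(s)\le Y/\tau$. If instead $|A|<2\tau$, then at least half of $[0,4\tau]$ lies outside $A$. By (23), this event has probability at most
$$\frac1{2\tau}\int_0^{4\tau}(1-w)=O(\tau).$$
Points with $r(s)<\tau$ therefore contribute at most
$$2\big(V/\tau+O(\Lambda\tau)\big)\ln(1+K^2)=O(\tau\ln^2K).$$
Adding the three contributions from (24) gives at most $\frac12+O(\tau\ln^2K)$, which proves (18). ∎
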